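# Exact Degree-Based Conditions for Undirected Networks of (Q,S,R)-Dissipative Systems in Discrete Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Martinelli, Aboudonia, and Lygeros gave four decentralized sufficient conditions for the linear matrix inequality (LMI) that certifies stability of $(Q,S,R)$-dissipative discrete-time systems under undirected Laplacian coupling. We characterize all conditions of this kind, that is, all those that use only the supply rate and the weighted degree of each node. The network LMI holds with a given margin on every graph if and only if a two-node LMI holds with that margin for every pair of permitted node types. For finitely many types with $R\succ0$ and commensurate degree bounds, the scaled two-node LMIs are also necessary and sufficient for asymptotic stability of all networks of detectable subsystems of these types under arbitrary switching. Under the same assumptions, the corresponding state-feedback design problem for linear systems is equivalent to an LMI. With scalar outputs, one of the earlier conditions turns out to be optimal. With two outputs, the degree that we certify can exceed, by an arbitrarily large factor, the one certified by any static quadratic constraint common to all nodes.

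## I. Introduction

Dissipativity [1] reduces the stability analysis of a network to a matrix inequality in the supply rates of its components and the interconnection matrix [2], [3]. This inequality grows with the network and requires knowledge of the whole topology. It is therefore desirable to replace it with tests that need only local data.

For discrete-time (DT) systems without feedthrough, Martinelli, Aboudonia, and Lygeros [4, Thm. 2] found four such tests under Laplacian coupling. Each involves the supply rate of a node, its weighted degree, and at most one shared parameter. They observed that none of the four dominates the others. Their open problems include more general conditions, time-varying or uncertain topologies, and non-Laplacian coupling. Their framework has since been extended to data-driven design [5].

Related tests fall into two groups. In the first, the coupling is described by a quadratic constraint or multiplier, against which each node is checked. Examples are the degree condition for passivity-short agents in [6], the quadratic-constraint view of diffusive coupling in [7], and the multiplier methods of [8], [9]. In the second group, a network inequality is split into sufficient conditions on links or neighbourhoods [10]–[12]. Some of these works treat directed graphs, dynamic links, or synchronization, which we do not consider.

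Necessity is understood mainly for a given interconnection. There are converse passivity and quadratic-constraint theorems for a feedback loop [13], [14], and diagonal scalings are known to be exact against structured time-varying uncertainty [15], [16]. The best certificate permitted by given information is defined abstractly in [17].

We compute this best certificate when the information consists of supply rates and degrees. Our contributions are as follows.

1. We characterize every degree-based condition that implies the network LMI with a given margin, and show that the four conditions of [4] are instances of a single LMI. The conditions remain valid for signed and grounded coupling.
2. For finitely many node types with $R\succ0$ and commensurate degree bounds, we give a necessary and sufficient condition for robust stability under switching. When it fails, second-order linear time-invariant subsystems and two alternating graphs sustain an oscillation.
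3. Under the same assumptions, we give an exact LMI formulation of the associated state-feedback problem for linear systems.
4. We show that a common static quadratic constraint loses nothing with one output per node, and can lose an unbounded factor with two.

Necessity is always meant in the worst case over networks of any size, in which types may be repeated. A particular network may be stable without satisfying our conditions.

Section II constructs dissipative systems with a prescribed periodic trajectory. Section III contains the two main theorems, and Section IV treats control design. Section V gives the example with an unbounded gap. The Appendixes collect two standard facts and the proof of Theorem 2.

*Notation.* We write $A\succ0$ ($A\succeq0$) for a symmetric positive definite (semidefinite) matrix, and abbreviate positive definite by PD, also for functions. The Euclidean norm is $|\cdot|$, the induced matrix norm is $\|\cdot\|$, and $e_k$ is the $k$-th unit vector. The Kronecker and entrywise products are $\otimes$ and $\circ$. Blocks determined by symmetry are denoted by $\star$. Positive numbers are *commensurate* if their ratios are rational.

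## II. Dissipative DT Systems

Consider the system

$$x^+=f(x,u),\qquad y=h(x),\tag{1}$$

where $x\in\mathbb R^n$, $u,y\in\mathbb R^m$, and $f,h$ are continuous with $f(0,0)=0$ and $h(0)=0$. Let $s(y,u)=y^\top Qy+2y^\top Su+u^\top Ru$ with $Q$ and $R$ symmetric.

**Definition 1.** System (1) is *locally $(Q,S,R)$-dissipative* if there are a continuous PD storage function $V:\mathbb R^n\to\mathbb R$ and a neighbourhood $\mathcal X$ of the origin such that

$$V(f(x,u))-V(x)\le s(h(x),u)\qquad\forall x\in\mathcal X,\ u\in\mathbb R^m.\tag{2}$$

It is *globally* dissipative if $\mathcal X=\mathbb R^n$ and $V$ is radially unbounded. It is (zero-state) *detectable* if every solution with $u\equiv0$ and $y\equiv0$ converges to the origin.

Setting $x=0$ in (2) gives $R\succeq0$; compare [4, Lemma 1]. The supply rate is thus convex in $u$, and our sufficient conditions rest on this property. The converse results need the following lemma. Its proof extends a contraction from a subspace, a standard device in interpolation theory.

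**Lemma 1.** *Let $R\succ0$ and $s(y^0,u^0)+s(y^1,u^1)\ge0$. Then there is a detectable linear time-invariant system of the form (1) with $n=2$ that is globally $(Q,S,R)$-dissipative with a quadratic storage function, and has a periodic trajectory along which $(y,u)$ cycles through*

$$(y^0,u^0),\quad(y^1,u^1),\quad-(y^0,u^0),\quad-(y^1,u^1).$$

*Proof.* If $y^0=y^1=0$, take $f=0$, $h=0$, and $x\equiv0$. Otherwise, let

$$C=\begin{bmatrix}y^0&y^1\end{bmatrix},\qquad U=\begin{bmatrix}u^0&u^1\end{bmatrix},\qquad J=\begin{bmatrix}0&-1\\1&0\end{bmatrix}.$$

Define $\Sigma=\Sigma^\top$ by $x^\top\Sigma x=s(Cx,Ux)$, so that $\operatorname{tr}\Sigma\ge0$. Set

$$V(x)=x^\top(\beta I-\tfrac12\Sigma)x,\qquad W(x,u)=V(x)+s(Cx,u).$$

Since $R\succ0$, we can fix $\beta$ so large that both quadratic forms are PD. The identity $\Sigma+J^\top\Sigma J=(\operatorname{tr}\Sigma)I$ gives

$$W(x,Ux)-V(Jx)=\tfrac12(\operatorname{tr}\Sigma)|x|^2\ge0.$$

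Let $(\xi,U\xi)$ be the orthogonal projection of $(x,u)$ onto $\mathcal U=\{(z,Uz):z\in\mathbb R^2\}$ in the inner product defined by $W$. Define the linear maps $f(x,u)=J\xi$ and $h(x)=Cx$. Then

$$V(f(x,u))\le W(\xi,U\xi)\le W(x,u),\tag{3}$$

which is (2). Moreover $f(x,Ux)=Jx$, so $x(t)=J^te_1$ with $u(t)=Ux(t)$ is the required trajectory.

It remains to check detectability. Since $C\ne0$, the unobservable subspace has dimension at most one. Suppose it is spanned by $x\neq0$, so that $Cx=0$ and $f(x,0)=\lambda x$ with $\lambda$ real. Then $(x,0)\notin\mathcal U$, because $J$ has no real eigenvector. The second inequality in (3) is therefore strict, and $\lambda^2V(x)<W(x,0)=V(x)$. Hence $|\lambda|<1$. ∎

## III. Interconnection over Undirected Graphs

Consider $N$ subsystems of the form (1), with supply rates $s_i$ given by $(Q_i,S_i,R_i)$ and possibly different state dimensions. Their stacked inputs and outputs are coupled by

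$$u=-Ly,\qquad L=\mathcal L\otimes I_m,\qquad\mathcal L=\mathcal L^\top\in\mathbb R^{N\times N}.\tag{4}$$

With $Q=\operatorname{diag}(Q_1,\dots,Q_N)$, and likewise for $S$ and $R$, the network LMI is

$$Q-SL-LS^\top+LRL\prec0.\tag{5}$$

The quadratic form of its left-hand side is the total supply $\sum_is_i(y_i,u_i)$. By [4, Thm. 1], (5) implies asymptotic stability for detectable subsystems.

Suppose that $\mathcal L$ is the Laplacian of a connected graph with weighted degrees $d_i$. Then [4, Thm. 2] states that (5) holds if all nodes satisfy the same one of the following conditions:

$$S_i=\tfrac\alpha2I,\quad0\prec R_i\prec\tfrac1{2d_i}I,\quad Q_i\prec-2d_i\tilde\alpha I;\tag{6a}$$

$$S_i=S_0\succeq0,\quad0\prec R_i\prec\tfrac1{2d_i}I,\quad Q_i\prec-2d_iI;\tag{6b}$$

$$0\preceq S_i\prec\tfrac1{3d_i}I,\quad0\prec R_i\prec\tfrac1{2d_i}I,\quad Q_i+S_i\prec-4d_iI;\tag{6c}$$

$$S_i\succeq0,\quad R_i+S_i\prec\tfrac1{2d_i}I,\quad Q_i\prec-2S_i,\quad Q_i\prec-4d_iI.\tag{6d}$$

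Here $\alpha\in\mathbb R$ and $S_0$ are shared parameters, and $\tilde\alpha=\max\{1-\alpha,0\}$.

### A. Exact Decentralized Conditions

Each condition in (6) specifies a set to which the data of every node must belong. We consider arbitrary such sets.

**Definition 2.** A *type* is a tuple $\theta=(Q_\theta,S_\theta,R_\theta,d_\theta)$ with $R_\theta\succeq0$ and $d_\theta>0$. Its supply rate is $s_\theta$, and $d_\theta$ is its *rating*. Given a nonempty set of types $\mathcal C$, a *network over $\mathcal C$* has any finite number of nodes, each with a type $(Q_i,S_i,R_i,d_i)\in\mathcal C$. A symmetric matrix $\mathcal L$ is *admissible* for the network if

$$|d_i-\mathcal L_{ii}|+\sum_{j\ne i}|\mathcal L_{ij}|\le d_i\qquad\forall i.\tag{7}$$

Condition (7) says that the $i$-th Geršgorin interval of $\mathcal L$ lies in $[0,2d_i]$. Every Laplacian whose weighted degrees are at most the ratings is admissible. So are signed and grounded Laplacians with $\mathcal L_{ii}\le d_i$.

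If all neighbours of a node of degree $d_\theta$ have the same output $v$, its supply per unit of degree is

$$g_\theta(y,v)=\frac1{d_\theta}s_\theta\big(y,d_\theta(v-y)\big).\tag{8}$$

The quadratic form $(y,v)\mapsto g_\theta(y,v)+g_\varphi(v,y)$ has the $2m\times2m$ matrix

$$\Psi(\theta,\varphi)=\begin{bmatrix}\frac1{d_\theta}Q_\theta-S_\theta-S_\theta^\top+T&S_\theta+S_\varphi^\top-T\\\star&\frac1{d_\varphi}Q_\varphi-S_\varphi-S_\varphi^\top+T\end{bmatrix},\tag{9}$$

where $T=d_\theta R_\theta+d_\varphi R_\varphi$. This matrix is linear in the supply rate matrices. Let $\mathcal D=\operatorname{diag}(d_1,\dots,d_N)$.

**Theorem 1.** *For any nonempty set of types $\mathcal C$ and any $\varepsilon\ge0$, the following are equivalent.*

*(a) For every network over $\mathcal C$ and every admissible $\mathcal L$,*

$$Q-SL-LS^\top+LRL\preceq-\varepsilon\,\mathcal D\otimes I_m.\tag{10}$$

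*(b) Inequality (10) holds for every network over $\mathcal C$ and every Laplacian of a connected graph whose weighted degrees equal the ratings.*

*(c) $\Psi(\theta,\varphi)\preceq-\varepsilon I$ for all $\theta,\varphi\in\mathcal C$, including $\theta=\varphi$.*

*(d) There is a function $F:\mathbb R^m\times\mathbb R^m\to\mathbb R$ with $F(y,v)=-F(v,y)$ such that $g_\theta(y,v)+\varepsilon|y|^2\le F(y,v)$ for all $\theta\in\mathcal C$ and all $y,v$.*

*Moreover, if $\Psi(\theta,\varphi)\prec0$ for all $\theta,\varphi\in\mathcal C$, then (5) holds for all networks in (a). If the ratings are commensurate, this condition is also necessary for (5) to hold for all networks in (b).*

*Proof.* Write $\hat g_\theta(y,v)=g_\theta(y,v)+\varepsilon|y|^2$, so that (c) reads $\hat g_\theta(y,v)+\hat g_\varphi(v,y)\le0$. Clearly (a) implies (b).

(b) ⇒ (c). Take $n_1\ge2$ nodes of type $\theta$ and $n_2\ge2$ nodes of type $\varphi$. Join every node of the first group to every node of the second with weight $a=\min\{d_\theta/n_2,d_\varphi/n_1\}$, and put $\delta_1=n_2a$ and $\delta_2=n_1a$. Within the groups, join all pairs with the nonnegative weights $(d_\theta-\delta_1)/(n_1-1)$ and $(d_\varphi-\delta_2)/(n_2-1)$, respectively. The graph is connected and its degrees equal the ratings.

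Give the output $y$ to the first group and $v$ to the second. The edges within the groups then contribute nothing to the inputs. Dividing (10) by $n_1n_2a$ yields

$$\frac{s_\theta(y,\delta_1(v-y))+\varepsilon d_\theta|y|^2}{\delta_1}+\frac{s_\varphi(v,\delta_2(y-v))+\varepsilon d_\varphi|v|^2}{\delta_2}\le0.$$

As $n_1/n_2\to d_\varphi/d_\theta$, we have $\delta_1\to d_\theta$ and $\delta_2\to d_\varphi$, which gives (c).

(c) ⇒ (a). Let $w_{ij}=w_{ji}$ be the entries of $\mathcal D-\mathcal L$, and write $w_{ij}=\zeta_{ij}|w_{ij}|$ with $\zeta_{ij}=\zeta_{ji}\in\{-1,1\}$. By (4) and (7),

$$u_i=d_i(v_i-y_i),\qquad v_i=\sum_j\frac{|w_{ij}|}{d_i}\,\zeta_{ij}y_j,\qquad\sum_j\frac{|w_{ij}|}{d_i}\le1.$$

Thus $v_i$ is a convex combination of the vectors $\zeta_{ij}y_j$ and the zero vector. The function $\hat g_i(y_i,\cdot)$ is convex because $R_i\succeq0$. Its value at zero is nonpositive, since (c) gives

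$$\hat g_i(y_i,0)\le-\hat g_i(0,y_i)=-d_iy_i^\top R_iy_i.$$

By Jensen's inequality,

$$s_i(y_i,u_i)+\varepsilon d_i|y_i|^2=d_i\hat g_i(y_i,v_i)\le\sum_j|w_{ij}|\,\hat g_i(y_i,\zeta_{ij}y_j).$$

Quadratic forms are even, so $\hat g_j(y_j,\zeta_{ij}y_i)=\hat g_j(\zeta_{ij}y_j,y_i)$. The sum over $i$ of the right-hand side therefore equals

$$\frac12\sum_{i,j}|w_{ij}|\Big[\hat g_i(y_i,\zeta_{ij}y_j)+\hat g_j(\zeta_{ij}y_j,y_i)\Big],$$

which is nonpositive by (c). This is (10).

(c) ⇔ (d). Adding two inequalities from (d) gives (c). Conversely, under (c) the function $\bar g=\sup_{\theta\in\mathcal C}\hat g_\theta$ is finite and satisfies $\bar g(y,v)+\bar g(v,y)\le0$. Hence $F(y,v)=\frac12[\bar g(y,v)-\bar g(v,y)]$ is antisymmetric and $F\ge\bar g$.

For the last two claims, note that a network contains finitely many types. If $\Psi\prec0$ for all pairs, these types satisfy (c) for some $\varepsilon>0$, and (5) follows. If the ratings are commensurate, we can take $n_1/n_2=d_\varphi/d_\theta$ in the first step. No limit is then needed, and strictness is preserved. ∎

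Statement (d) is a test that each node performs alone once $F$ has been agreed upon. The function $F$ plays the role of a neutral supply rate in the sense of [1], and need not be quadratic. A quadratic choice already covers all of (6).

**Corollary 1.** *Let $X\in\mathbb R^{m\times m}$, not necessarily symmetric. If $R_i\succeq0$ and*

$$\begin{bmatrix}Q_i&S_i-X\\\star&R_i-\frac1{2d_i}(X+X^\top)\end{bmatrix}\prec0\qquad\forall i,\tag{11}$$

*then (5) holds for every admissible $\mathcal L$. Conditions (6a), (6b), (6c), and (6d) imply (11) with $X=(\frac\alpha2+\tilde\alpha)I$, $X=S_0+I$, $X=2I$, and $X=I$, respectively.*

*Proof.* Inequality (11) says that $g_i(y,v)<(y+v)^\top X(v-y)$ for $(y,v)\ne0$. The right-hand side is antisymmetric, so $\Psi\prec0$ for all pairs and Theorem 1 applies.

For the second claim, let

$$\Xi=\begin{bmatrix}2d_iI&I\\I&\frac1{2d_i}I\end{bmatrix}\succeq0,\qquad\Upsilon=\begin{bmatrix}S_i&-S_i\\-S_i&S_i\end{bmatrix},$$

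where $\Upsilon\succeq0$ in cases (6c) and (6d). In the four cases, compare the matrix in (11) with $-\tilde\alpha\Xi$, $-\Xi$, $-\Upsilon-2\Xi$, and $-\Upsilon-\Xi$, respectively. The off-diagonal blocks agree, and the diagonal blocks in (11) are strictly smaller. For (6a) this uses $1-\alpha\le\tilde\alpha$, and for (6b) it uses $S_0\succeq0$. For (6c) it uses $R_i+S_i\prec\frac1{d_i}I$. For (6d) it uses $Q_i\prec-S_i-2d_iI$, the average of the two bounds on $Q_i$. ∎

### B. Robust Stability under Switching

Theorem 1 is exact with respect to the network LMI. We now show that the pair LMIs are also exact with respect to stability itself.

**Definition 3.** A set of types $\mathcal C$ is *robustly stable* if the origin is asymptotically stable for every network over $\mathcal C$, every choice of detectable and locally $(Q_i,S_i,R_i)$-dissipative subsystems, and every sequence $\mathcal L(t)$ of admissible matrices in (4).

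Nodes of the same type may host different subsystems, and the graphs need not be connected. For $\sigma>0$, write $\sigma\theta=(\sigma Q_\theta,\sigma S_\theta,\sigma R_\theta,d_\theta)$.

For types with $R\succ0$, we define a gain $\gamma_{\theta\varphi}$ as follows. If some $(y,v)\neq0$ satisfies both $g_\theta(y,v)\ge0$ and $g_\varphi(v,y)\ge0$, set $\gamma_{\theta\varphi}=\infty$. Otherwise, set

$$\gamma_{\theta\varphi}=\max\left\{\frac{g_\theta(y,v)}{-g_\varphi(v,y)}\ :\ (y,v)\ne0,\ g_\theta(y,v)\ge0\right\}.\tag{12}$$

The maximum is attained by homogeneity and compactness. It is positive because $g_\theta(0,v)>0$ for $v\ne0$. It measures the supply that $\theta$ can receive per unit given up by $\varphi$.

**Theorem 2.** *Let $\mathcal C$ be a finite set of types with $R_\theta\succ0$ and commensurate ratings. The following are equivalent.*

*(i) There are $\sigma_\theta>0$ such that $\Psi(\sigma_\theta\theta,\sigma_\varphi\varphi)\prec0$ for all $\theta,\varphi\in\mathcal C$.*

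*(ii) $\gamma_{\theta_1\theta_2}\gamma_{\theta_2\theta_3}\cdots\gamma_{\theta_\ell\theta_1}<1$ for all $\ell\ge1$ and $\theta_1,\dots,\theta_\ell\in\mathcal C$.*

*(iii) $\mathcal C$ is robustly stable.*

*(iv) No network over $\mathcal C$ of detectable, globally dissipative, second-order linear time-invariant subsystems has a periodic solution with nonzero output when $\mathcal L(t)$ alternates between two admissible Laplacians.*

*If $\mathcal C$ has at most two elements, it suffices to consider constant Laplacians in (iv).*

*The implication (i) ⇒ (iii) also holds with $R_\theta\succeq0$ and arbitrary ratings. The stability is global when the subsystems are globally dissipative.*

The proof is in Appendix III. Condition (i) is an LMI whose size depends on $m$ and the number of types, but not on $N$. Condition (ii) has the form of a cyclic small-gain condition [18], with cycles running through types instead of nodes.

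### C. Discussion

*Scalar Outputs.* The form with matrix $\Psi(\theta,\theta)$ is invariant under exchanging $y$ and $v$, so it splits over the subspaces $v=y$ and $v=-y$. Hence $\Psi(\theta,\theta)\prec0$ if and only if

$$Q_\theta\prec0,\qquad Q_\theta-2d_\theta(S_\theta+S_\theta^\top)+4d_\theta^2R_\theta\prec0.\tag{13}$$

Let $m=1$ and write $g_\theta=-ay^2+2byv+cv^2$, where $c\ge0$. Then (13) reads $2|b|<a-c$, which gives $g_\theta<\frac{a+c}2(v^2-y^2)$ away from the origin. With $\sigma_\theta=1/(a+c)$ we obtain

$$\sigma_\theta s_\theta(y,u)<yu+\frac{u^2}{2d_\theta}\qquad\forall(y,u)\ne0.$$

This is (11) with $X=\frac12$. For $m=1$, condition (i) is therefore equivalent to (13) holding for each type. Every subsystem of such a type is also $(-\delta,\frac12,\frac1{2d_\theta}-\delta)$-dissipative for small $\delta>0$. In the setting of Theorem 2, condition (6a) with $\alpha=1$ thus covers every robustly stable set of scalar types. Section V shows that this fails for $m=2$.

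*Known Topology.* Suppose that $\mathcal L$ is a given Laplacian whose degrees equal the ratings. Then $w_{ii}=0$ and $\sum_jw_{ij}=d_i$ in the proof of Theorem 1. Consequently, (5) follows from $\Psi\prec0$ for adjacent nodes alone, and $Q_i\prec0$ is no longer required.

*Incommensurate Ratings.* Statement (iv) is preserved when the ratings are lowered. If it holds for arbitrary real ratings, then (i) holds for all smaller rational ones. Commensurability therefore matters only at the boundary.

*Role of Switching.* With three types, switching cannot be removed from (iv). Let $m=3$, take all ratings equal to one, and set

$$g_k(y,v)=|\Omega_kv|^2-|\Delta_ky|^2,$$

with indices modulo 3. Here $\Omega_k$ is diagonal with entry $\frac32$ in position $k+1$ and $\frac14$ elsewhere, and $\Delta_k$ is diagonal with entry $1$ in position $k$ and $4$ elsewhere. Evaluating at $(y,v)=(0,e_{k+1})$ gives $\gamma_{k,k+1}\ge\frac94$, so (ii) fails.

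On the other hand, $\mu_{kl}=\|\Omega_k\Delta_l^{-1}\|$ equals $\frac32$ if $l=k+1$ and $\frac38$ otherwise. Hence $\mu_{kl}+\mu_{lk}\le\frac{15}8$. Consider globally dissipative subsystems with a constant admissible $\mathcal L$, and index $\Delta$ and $\mu$ by nodes through their types. Let $z_i$ be the $\ell_2$ norm of $\Delta_iy_i$ over a finite horizon starting at time zero. Summing (2) and using the triangle inequality gives

$$z_i\le V_i(x_i(0))^{1/2}+\sum_j|w_{ij}|\mu_{ij}z_j.$$

By symmetry and (7), $\sum_{i,j}|w_{ij}|\mu_{ij}z_iz_j\le\frac{15}{16}|z|^2$. Multiplying the displayed inequality by $z_i$ and summing yields $|z|^2\le256\sum_iV_i(x_i(0))$. The outputs thus converge to zero on every fixed graph.

## IV. Dissipative Control for Linear DT Systems

Consider finitely many plants

$$x^+=A_kx+B_k\nu+G_ku,\qquad y=C_kx,$$

with ratings $d_k$ and feedback $\nu=K_kx$. As in the dual approach of [4, Sec. III-B], which builds on [19], we use the variables

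$$\begin{bmatrix}\mathscr Q_k&\mathscr S_k\\\star&\mathscr R_k\end{bmatrix}=M_k^{-1},\qquad M_k=\begin{bmatrix}Q_k&S_k\\\star&R_k\end{bmatrix}.$$

Let $\theta_k=(Q_k,S_k,R_k,d_k)$ and $\theta_k^*=(-\mathscr R_k,\mathscr S_k^\top,-\mathscr Q_k,d_k)$.

**Proposition 1.** *Let the ratings be commensurate. The following are equivalent.*

*(a) There are gains $K_k$ and a robustly stable set of types $\{\theta_k\}$ with $R_k\succ0$, such that the $k$-th closed loop is detectable and $(Q_k,S_k,R_k)$-dissipative with a PD quadratic storage function.*

*(b) There are $P_k\succ0$, $Z_k$, $\mathscr Q_k\prec0$, $\mathscr S_k$, and $\mathscr R_k\succ0$ such that, for all $k$ and $l$,*

$$\begin{bmatrix}P_k&(A_kP_k+B_kZ_k)^\top&P_kC_k^\top\\\star&P_k-G_k\mathscr R_kG_k^\top&G_k\mathscr S_k^\top\\\star&\star&-\mathscr Q_k\end{bmatrix}\succ0,\tag{14}$$

$$\Psi(\theta_k^*,\theta_l^*)\prec0.\tag{15}$$

*Given a solution of (b), one can take $K_k=Z_kP_k^{-1}$.*

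*Proof.* By Schur complements, $Q_k\prec0\prec R_k$ is equivalent to $\mathscr Q_k\prec0\prec\mathscr R_k$. In that case $M_k$ is invertible and has $m$ negative eigenvalues. Under these sign conditions we apply Fact 1 of Appendix I twice.

First, drop the index and let $A_K=A+BK$. Inequality (2) holds strictly for all $(x,u)\ne0$, with $V=x^\top P^{-1}x$, if and only if $\operatorname{diag}(-P^{-1},P^{-1},-M)$ is negative definite on the subspace of vectors $(x,A_Kx+Gu,Cx,u)$. Its orthogonal complement consists of the vectors $(-A_K^\top\xi-C^\top\eta,\ \xi,\ \eta,\ -G^\top\xi)$. The condition is therefore equivalent to

$$\begin{bmatrix}P-G\mathscr RG^\top&G\mathscr S^\top\\\star&-\mathscr Q\end{bmatrix}-\begin{bmatrix}A_K\\C\end{bmatrix}P\begin{bmatrix}A_K\\C\end{bmatrix}^\top\succ0.$$

By a Schur complement, this is (14) with $Z=KP$. This step follows [4, Lemma 3].

Second, $\Psi(\theta_k,\theta_l)\prec0$ says that $\operatorname{diag}(M_k/d_k,M_l/d_l)$ is negative definite on the vectors $(y,\ d_k(v-y),\ v,\ d_l(y-v))$. The orthogonal complement consists of the vectors $(a-b,\ a/d_k,\ b-a,\ b/d_l)$. On these, the form of the inverse matrix equals $-g_{\theta_k^*}(a,b)-g_{\theta_l^*}(b,a)$. Hence $\Psi(\theta_k,\theta_l)\prec0$ is equivalent to (15).

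If (b) holds, strict dissipation and $Q_k\prec0$ make each closed loop Schur stable, hence detectable. Theorem 2 then gives (a).

Conversely, assume (a). By Theorem 2, we can rescale the supply rates and storage functions so that $\Psi(\theta_k,\theta_l)\prec0$ for all $k,l$. Then $Q_k\prec0$ by (13). Each $A_K$ is Schur stable because $\mathcal L=0$ is admissible. Let $Y\succ0$ solve $A_K^\top YA_K-Y=-I$. For large $c$,

$$(x^+)^\top Yx^+-x^\top Yx<c|u|^2\qquad\forall(x,u)\ne0.$$

Adding $\delta>0$ times this inequality to (2) makes (2) strict, with $R_k$ replaced by $R_k+\delta cI$. For small $\delta$ the pair LMIs remain valid, and the two equivalences above give (b). ∎

## V. Application to a Two-Channel Network

Let $m=2$ and $\rho\in(0,1)$. Consider the three first-order subsystems

$$x^+=\rho\,(x+b_k^\top u),\qquad y=c_kx,\qquad k=1,2,3,\tag{16}$$

with $b_1=b_2=e_1$, $b_3=e_2$, $c_1=c_3=e_1+e_2$, and $c_2=e_1-e_2$.

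Call a quadratic form $s_0$ a *common constraint for degree $\tau$* if $\sum_is_0(y_i,u_i)\le0$ for all outputs, under every Laplacian coupling with weighted degrees at most $\tau$. A subsystem whose supply rate satisfies (11) with $d_i=\tau$ is dissipative with respect to $2y^\top Xu+u^\top Xu/\tau$. By Theorem 1 with $\varepsilon=0$, this form is a common constraint. By Corollary 1, the same applies to each condition in (6).

**Proposition 2.** *(a) The subsystems (16) admit supply rates that satisfy Theorem 2(i) with ratings equal to one. Every network built from them with weighted degrees at most one is therefore globally asymptotically stable under arbitrary switching.*

*(b) If $\tau\ge27(1-\rho)/(2\rho)$, there is no common constraint for degree $\tau$ with respect to which all three subsystems are locally dissipative.*

*Proof.* (a) Choose $\kappa>0$ with $\rho^2(1+1/\kappa)<1$, and define

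$$E_k(y)=(b_k^\top y)^2+\kappa|y-c_kb_k^\top y|^2,\qquad s_k(y,u)=\rho^2\big(b_k^\top(y+u)\big)^2-E_k(y).$$

The form $E_k$ is PD, and $R_k=\rho^2b_kb_k^\top\succeq0$. Since $b_k^\top c_k=1$, (2) holds with equality for $V=x^2$. The subsystems are detectable because $c_k\neq0$.

For all $k$ and $l$ we have $|b_l^\top c_k|=|b_l|=1$. The Cauchy–Schwarz inequality then gives

$$(b_l^\top y)^2\le\big(|b_k^\top y|+|y-c_kb_k^\top y|\big)^2\le(1+1/\kappa)E_k(y).$$

Hence, for $(y,v)\ne0$,

$$g_k(y,v)+g_l(v,y)=\big[\rho^2(b_l^\top y)^2-E_k(y)\big]+\big[\rho^2(b_k^\top v)^2-E_l(v)\big]<0.$$

(b) Suppose that $s_0$ is such a constraint. Two nodes with outputs $y$ and $-y$, joined with weight $\lambda/2$, show that $s_0(y,-\lambda y)\le0$ for all $\lambda\in[0,2\tau]$. By orthogonal diagonalization of $\mathcal L$, we obtain $\sum_is_0(y_i,u_i)\le0$ under (4) for every symmetric $\mathcal L$ with $0\preceq\mathcal L\preceq2\tau I$. For all such $\mathcal L$, the sum of the storage functions is nonincreasing near the origin, which is therefore stable.

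Now take one copy of each subsystem and $\mathcal L=\frac{2\tau}9\Lambda$, where

$$\Lambda=\begin{bmatrix}6&3&3\\3&2&1\\3&1&2\end{bmatrix}.$$

The eigenvalues of $\Lambda$ are $0$, $1$, and $9$, so $0\preceq\mathcal L\preceq2\tau I$. The closed-loop matrix is $\rho\,(I-\frac{2\tau}9\Lambda\circ\Gamma)$, with

$$\Gamma=[b_k^\top c_l]_{k,l}=\begin{bmatrix}1&1&1\\1&1&1\\1&-1&1\end{bmatrix}.$$

The characteristic polynomial of $\Lambda\circ\Gamma$ is $\lambda^3-10\lambda^2+11\lambda+6$. It is positive at $-\frac13$, so it has a real root below $-\frac13$. The closed loop thus has an eigenvalue larger than $\rho(1+2\tau/27)\ge1$, a contradiction. ∎

For $\rho=0.999$, no common constraint certifies degree $0.014$, whatever storage functions are used. The pair LMIs certify degree $1$, and the ratio between the two is unbounded as $\rho\to1$. The proof gives the same limitation for any test, frequency-dependent or not, that uses only the bounds $0\preceq\mathcal L\preceq2\tau I$.

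Our bound is close to the true limit. Two identical subsystems (16) joined with weight $\tau$ have the eigenvalue $\rho(1-2\tau)$, and so lose asymptotic stability at $\tau=(1+\rho)/(2\rho)$.

## VI. Conclusion

For DT systems without feedthrough, convexity of the supply rate in the input reduces the network LMI over all undirected graphs to pairs of node types. This describes all degree-based conditions and unifies the four conditions of [4]. For finitely many types with $R\succ0$ and commensurate ratings, the scaled pair LMIs characterize robust stability under switching and give an exact convex design method for linear state feedback.

We have not characterized robust stability over fixed graphs when there are three or more types with vector outputs. The example in Section III-C shows that the answer must differ from Theorem 2. Exact conditions for directed graphs and for dynamic supply rates are also left open.

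## Appendix I. Matrix Theory

**Fact 1** (Dualization Lemma [20, Ch. 4])**.** *Let $\Phi$ be symmetric and invertible, and let $\mathcal U$ be a subspace whose dimension equals the number of negative eigenvalues of $\Phi$. Then $\Phi$ is negative definite on $\mathcal U$ if and only if $\Phi^{-1}$ is positive definite on $\mathcal U^\perp$.*

## Appendix II. Graph Theory

The next fact is the standard existence result for shortest-path potentials, in multiplicative form.

**Fact 2.** *Let $\gamma_{\theta\varphi}\in(0,\infty)$ be weights on a finite complete digraph with self-loops. If the product of the weights along every cycle is less than one, there are $\sigma_\theta>0$ with $\gamma_{\theta\varphi}\sigma_\theta<\sigma_\varphi$ for all $\theta,\varphi$.*

*Proof.* There are finitely many simple cycles, so for some $\kappa>1$ the weights $\kappa\gamma_{\theta\varphi}$ still satisfy the hypothesis. Let $\sigma_\varphi$ be the supremum of the products of these weights along walks ending at $\varphi$, where the empty walk has product one. Removing a cycle increases the product, so $1\le\sigma_\varphi<\infty$. Appending an edge gives $\sigma_\varphi\ge\kappa\gamma_{\theta\varphi}\sigma_\theta$. ∎

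## Appendix III. Proof of Theorem 2

**Proof of (i) ⇒ (iii).** This step uses only $R_\theta\succeq0$ and allows arbitrary ratings. Fix a network and let $V(x)=\sum_i\sigma_iV_i(x_i)$, where $\sigma_i$ is the scaling of the type of node $i$. Apply Theorem 1 to the scaled types. It gives $\varepsilon>0$ such that

$$V(x^+)-V(x)\le-\varepsilon\sum_id_i|y_i|^2\tag{17}$$

for every admissible $\mathcal L$ and every $x\in\mathcal X=\prod_i\mathcal X_i$.

Take any $r>0$ such that $\{|x|\le r\}\subseteq\mathcal X$. The admissible matrices are uniformly bounded. By continuity, there is $r'\in(0,r)$ such that $|x|\le r'$ implies $|x^+|\le r$ for all of them. Let $\beta>0$ be the minimum of $V$ on $\{r'\le|x|\le r\}$. By (17), the neighbourhood

$$\Theta=\{x:|x|<r',\ V(x)<\beta\}$$

is forward invariant. This proves stability.

Along a solution in $\Theta$, $V(x(t))$ is nonincreasing and has a limit $V_\infty$. By (17), $y(t)\to0$, and hence $u(t)\to0$. Let $\bar x$ be a limit point of $x(t)$. By continuity, every point of the zero-input trajectory from $\bar x$ is also a limit point of $x(t)$. Along that trajectory the output is therefore zero and $V$ equals $V_\infty$. Detectability gives $V_\infty=0$, so $\bar x=0$. Since $x(t)$ is bounded, it converges to the origin.

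For globally dissipative subsystems, (17) and radial unboundedness make every solution bounded, and the same argument applies.

**Proof of (iii) ⇒ (iv).** A nonzero periodic solution of a linear network can be scaled to start arbitrarily close to the origin. This contradicts asymptotic stability.

**Proof of (iv) ⇒ (ii).** Suppose that (ii) fails. We construct a periodic solution in three steps.

*Step 1: a cycle of types.* We find an even $\ell\ge2$, types $\theta_k$, and pairs $(p_k,q_k)\ne0$, indexed modulo $\ell$, such that

$$g_{\theta_k}(p_k,q_k)+g_{\theta_k}(q_{k-1},p_{k-1})\ge0\qquad\forall k.\tag{18}$$

If some $\gamma_{\theta\varphi}$ is infinite, there is $(y,v)\ne0$ with $g_\theta(y,v)\ge0$ and $g_\varphi(v,y)\ge0$. Then (18) holds with $\ell=2$, $(\theta_1,\theta_2)=(\theta,\varphi)$, $(p_1,q_1)=(y,v)$, and $(p_2,q_2)=(v,y)$.

Otherwise, some simple cycle $\theta_1,\dots,\theta_\ell$ has gains $\gamma_k=\gamma_{\theta_k\theta_{k+1}}$ whose product is at least one. Traversing it twice if necessary, we may assume that $\ell$ is even. For $k=1,\dots,\ell$, take a maximizer $(p_k,q_k)$ in (12) for $\gamma_k$, scaled so that

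$$c_k:=-g_{\theta_{k+1}}(q_k,p_k)=(\gamma_1\cdots\gamma_k)^{-1}.$$

Then $g_{\theta_k}(p_k,q_k)=\gamma_kc_k$. The left-hand side of (18) equals $\gamma_kc_k-c_{k-1}=0$ for $2\le k\le\ell$, and $1-c_\ell\ge0$ for $k=1$.

*Step 2: two graphs.* Write $d_k=d_{\theta_k}$. By commensurability, there are positive integers $n_k$ such that $n_kd_k=\omega$ does not depend on $k$. Form $\ell$ groups, the $k$-th consisting of $n_k$ nodes of type $\theta_k$.

Let *link $k$* be the complete bipartite graph between groups $k$ and $k+1$, with all weights equal to $d_kd_{k+1}/\omega$. In this link, the nodes of group $k$ have degree $d_k$ and those of group $k+1$ have degree $d_{k+1}$. At time $t$, activate the links with $k\equiv t\pmod2$. Since $\ell$ is even, every group belongs to exactly one active link. Thus $\mathcal L(t)$ alternates between two admissible Laplacians.

*Step 3: the subsystems.* For $t\in\{0,1\}$ and each active link $k$, assign the output $p_k$ to all nodes of group $k$ and $q_k$ to all nodes of group $k+1$. By (4), their inputs are $d_k(q_k-p_k)$ and $d_{k+1}(p_k-q_k)$, respectively. Extend these signals to all times by $(y,u)(t+2)=-(y,u)(t)$. The coupling is linear and has period two, so (4) holds for every $t$.

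The supplies of a node of group $k$ at times $0$ and $1$ add up to $d_k$ times the left-hand side of (18), which is nonnegative. Lemma 1 therefore provides a detectable, globally dissipative, second-order linear subsystem with supply rate $s_{\theta_k}$ that reproduces the signals of this node along a periodic trajectory. Together, these trajectories form a periodic solution of the network. Its output is nonzero because $(p_k,q_k)\neq0$, so (iv) fails.

If $\mathcal C$ has at most two elements, Step 1 gives $\ell=2$. The two links then coincide, and $\mathcal L(t)$ is constant.

**Proof of (ii) ⇒ (i).** All gains are positive, so (ii) with $\ell=2$ shows that they are finite. Take $\sigma_\theta$ from Fact 2, and let $(y,v)\ne0$. If $g_\theta(y,v)\ge0$, then $g_\varphi(v,y)<0$, and (12) gives

$$\sigma_\theta g_\theta(y,v)+\sigma_\varphi g_\varphi(v,y)\le(\gamma_{\theta\varphi}\sigma_\theta-\sigma_\varphi)\,|g_\varphi(v,y)|<0.$$

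The case $g_\varphi(v,y)\ge0$ is symmetric. In the remaining case both terms are negative. Hence $\Psi(\sigma_\theta\theta,\sigma_\varphi\varphi)\prec0$. ∎
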